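# How Much History Does a State-Based Critic Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized critics in multi-agent reinforcement learning commonly receive the true state. A critic that sees only the state can bias the policy gradient. The standard remedy is to give it the history as well, but in practice the history must first be compressed. We determine how far it can be compressed. With $K$ actions per agent, $\Theta(K/\varepsilon^2)$ bits from a deterministic encoder are necessary and sufficient, in the worst case, to bring the bias below $\varepsilon$. For a fixed number of joint actions, a critic without the state needs only $O(\log(1/\varepsilon))$ bits, so the state raises the requirement exponentially. We also determine the dependence on the number of states, up to logarithmic factors, once that number exceeds a fixed polynomial in $1/\varepsilon$. We then construct a task in which $d$ bits make every fixed point of policy iteration optimal, while any $d-2$ bits make every fixed point lose almost all return. Finally, we show that randomized encoders restore the logarithmic rate.

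## 1 Introduction

Centralized training allows a critic to read the state even though the actors cannot. Lyu, Baisero, Xiao and Amato (2022) showed that a critic based on the state alone may be biased, and that a critic based on the state and the full history is not. An implemented critic lies between these two cases, because it receives the state and a lossy encoding of the history. In this paper, we ask what the best $k$-bit encoding can guarantee.

First, we show that the bias survives the addition of history. For every $k$ there is a two-step problem in which every deterministic $k$-bit encoder leaves a bias of order $1/\sqrt{k}$, even if the encoder is designed for that problem and policy. Without the state, two bits give an exact gradient in the same problem. We also prove a matching upper bound, which does not depend on the numbers of agents, states or observations.

Second, we examine the size of the state space. The rate $1/\sqrt k$ requires nearly exponentially many states, but polynomially many already force a bias of order $1/k$.

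We also show that a small bias can have a large effect, by giving a task in which it costs almost the entire return. Lastly, we identify a way around the bias bounds: the errors of several coarse critics can be made to cancel, so a randomized encoder needs exponentially fewer bits than a deterministic one.

## 2 Related Work

The bias of state-based critics and the unbiasedness of history-state critics were established by Baisero and Amato (2022) for one agent and by Lyu et al. (2022, 2023) for teams. Ebi et al. (2025) keep the full history and replace the state with an arbitrary privileged signal.

Several works consider compressed histories. Sinha and Mahajan (2023) give error bounds in terms of the quality of an approximate information state. Lambrechts, Ernst and Mahajan (2025) show that the state removes aliasing error when the actor and critic share an agent state. Closest to our question, Louette et al. (2026) prove that the state together with the actor's entire memory gives an unbiased gradient. These works analyze a given representation, whereas our lower bounds apply to all deterministic representations of a given size.

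Our tools have several sources. Theorem 2 uses the energy increment argument of weak regularity (Frieze and Kannan 1999). Related $O(1/\varepsilon^2)$ communication bounds are due to Aaronson (2005) and Bedaywi et al. (2026). Conlon and Fox (2012) proved that weak regularity requires $2^{\Omega(1/\varepsilon^2)}$ parts. Their bound tests a partition against all rectangles, whereas a policy gradient cannot test the state at all, so we need a different example. Ours adapts the augmented indexing distribution (Miltersen et al. 1998). Theorem 5 applies the approachability argument of Blackwell (1956).

## 3 Preliminaries

### 3.1 Dec-POMDPs

We consider finite, undiscounted, finite-horizon Dec-POMDPs with a random initial state. At every step, including the first, the agents receive observations drawn from the current state and then act. Agent $i$ has at most $K$ actions and follows a policy $\pi_i(a_i\mid h_i)$. We write $|\mathbf A|$ for the number of joint actions.

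The history-state value $Q^\pi(h,s,a)$ is the expected remaining return given joint history $h$, state $s$ and joint action $a$. Averaging it over $s$ given $h$ yields $Q^\pi(h,a)$. We normalize $|Q^\pi(h,s,a)|\le1$, except in Section 4.3.

Let $(H,S,A)$ be the joint history, state and joint action at a uniformly random step of an episode, and let $Y=Q^\pi(H,S,A)$. Up to the horizon factor, the true gradient for agent $i$ is $\mathbb E[Y\nabla\log\pi_i(A_i\mid H_i)]$.

### 3.2 Actor Critic Methods with Compressed Histories

A *$k$-bit encoder* is any deterministic map $\phi$ from joint histories to a set of at most $2^k$ codes. It may depend on the environment and the policies. With $Z=\phi(H)$, the *compressed critic* is

$$Q_\phi(z,s,a)=\mathbb E[Y\mid Z=z,S=s,A=a].\tag{1}$$

This is the exact solution of least-squares regression on returns. A constant encoder gives a state-based critic, and an injective one gives the history-state critic. Appendix A treats other definitions of the critic.

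We use tabular softmax policies and define

$$\operatorname{bias}(\phi)=\max_i\big\|\mathbb E\big[(Q_\phi(Z,S,A)-Y)\nabla\log\pi_i(A_i\mid H_i)\big]\big\|_1 .$$

This is the largest error in a directional derivative when each logit of one agent moves at speed at most one. The score has $\ell_1$ norm at most $2$, so

$$\operatorname{bias}(\phi)\le2\max_i\mathbb E\big|\mathbb E[Y-Q_\phi\mid H_i,A_i]\big|\le2\,\mathbb E\big|\mathbb E[Y-Q_\phi\mid H,A]\big|.\tag{2}$$

Our upper bounds use only (2), and hence apply to any parameterization with bounded scores.

For comparison, the *stateless critic* is $\mathbb E[Y\mid Z,A]$. Encoding each $Q^\pi(h,a)$ to the nearest multiple of $\varepsilon/2$ gives it bias at most $\varepsilon$, using $O(|\mathbf A|\log(1/\varepsilon))$ bits.

## 4 Bias and Return of Compressed Critics

### 4.1 Bias Analysis

Rounding the values no longer suffices once the critic sees the state. The state carries information about which history produced the code, so different states average over different histories. We show that no deterministic encoder can avoid the resulting error.

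**Theorem 1.** *For all integers $k\ge K\ge2$, there are a one-agent problem of horizon two with at most $K$ actions, and a softmax policy, for which every $k$-bit encoder satisfies*

$$\operatorname{bias}(\phi)\ge\frac1{700}\sqrt{K/k}.$$

*In the same problem, a stateless critic with a two-bit encoder is unbiased* (proof in Appendix B.2).

**Theorem 2.** *For every Dec-POMDP, joint policy and $k\ge1$, some $k$-bit encoder satisfies $\operatorname{bias}(\phi)\le2\sqrt{K/k}$* (proof in Appendix B.3).

The worst-case requirement is therefore $\Theta(K/\varepsilon^2)$ bits in total, however many agents there are. Horizon two is the smallest possible, since at the last step the value is a function of the state and action.

**Example.** The agent observes a uniform string $x\in\{\pm1\}^d$, where $d=2k$. The hidden state contains a fair sign $c$, a uniform index $j$, and a prefix of $x$. This prefix is $x_{<j}$ if $c=+1$ and $x_{\le j}$ if $c=-1$. The agent first chooses a uniform sign $\sigma$. It then sees the state, chooses a sign $\sigma'$ with mean $cx_j/2$, and receives $\sigma\sigma'$.

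The history-state value of the first action is $\sigma cx_j/2$, so every first-step history value is zero. The compressed critic knows $x_j$ when $c=-1$, but must predict it when $c=+1$. Given $x$, its expected output is

$$-\frac{\sigma}{4d}\sum_{j=1}^d\Big(x_j-\mathbb E[X_j\mid Z=\phi(x),\,X_{<j}=x_{<j}]\Big).$$

For every encoder, this sum is a martingale, so its terms cannot be arranged to cancel. At least $d/2$ bits of $x$ remain unknown given $Z$. This forces the sum to have size of order $\sqrt d$, and the bias to have order $1/\sqrt d$.

### 4.2 State Space Analysis

The example has exponentially many states. The next result describes what happens with fewer.

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ with the following properties.*

*(a) For $k,N\ge2$, every Dec-POMDP with at most $N$ states and every joint policy admit a $k$-bit encoder with*

$$\operatorname{bias}(\phi)\le C_1|\mathbf A|\,\frac{\sqrt{\log N}\,\log k}{k}.$$

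*(b) For sufficiently large $k$ and $k^{20}\le N\le2^k$, there are a one-agent, two-action problem of horizon two with at most $N$ states, and a softmax policy, for which every $k$-bit encoder has*

$$\operatorname{bias}(\phi)\ge\frac{C_2}{k}\sqrt{\frac{\log N}{\log k}}.$$

*In this problem too, a stateless critic with a two-bit encoder is unbiased* (proofs in Appendices B.4 and B.5).

For a fixed number of joint actions and $N\ge k^{20}$, the worst-case bias is thus

$$\min\Big\{\frac1{\sqrt k},\ \frac{\sqrt{\log N}}k\Big\}$$

up to a factor $O(\log k)$. In particular, the exponential gap between the two types of critic persists with $\mathrm{poly}(1/\varepsilon)$ states.

The construction for (b) stores only a hash of the prefix. Hash collisions would ordinarily destroy the martingale. We therefore encode the next bit in a random angle, in such a way that a colliding prefix changes the size of a martingale increment but leaves its mean at zero.

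### 4.3 Return Analysis

We now ask which policies a compressed critic can sustain in a one-agent problem. Call a history or a triple $(h,s,a)$ *feasible* if some policy reaches it. Where the conditioning event in (1) has probability zero, we allow the critic to be any average of $Q^\pi(h,s,a)$ over feasible triples with $\phi(h)=z$.

A policy is *self-consistent* for $\phi$ if, for some such critic of its own, it uses at every feasible history only actions that maximize

$$\sum_s\Pr(s\mid h)\,Q_\phi(\phi(h),s,a).\tag{3}$$

These are the fixed points of policy iteration. For the stateless critic, we use averages of $Q^\pi(h,a)$ in the same way. Self-consistent policies exist for every encoder (Appendix B.6).

**Example.** The *wager* domain has $T$ rounds and a stake $\kappa\in(0,1]$. Each round draws a fresh $x\in\{\pm1\}^d$, $c$ and $j$ as in Section 4.1. The state holds the time step, $c$, $j$ and the same prefix as before.

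The agent sees $x$ and either *quits*, which ends the game, or *plays*. If it plays, it is shown $j$ but not $c$, reports a sign $y$, and receives

$$\frac1T+\kappa cy-\mathbf 1\{c=-1,\ y\ne x_j\}.$$

The game also ends if the last term is charged. An ended game stays in an observed absorbing state with no reward.

The wager $\kappa cy$ has mean zero under every policy, and all history-state values lie in $[-2,2]$. It is optimal to play every round and report $x_j$, which has expected return $1$.

**Theorem 4.** *Let $0\le k\le d-2$ and $\alpha=(d-1-k)/d$, and suppose that $\kappa T>32\sqrt d/\alpha^3$. In the wager domain:*

*(a) For every $k$-bit encoder, every self-consistent policy has expected return less than $1/T$.*

*(b) For some $d$-bit encoder, every self-consistent policy is optimal.*

*(c) For some stateless critic with a $\lceil\log_2(3T+1)\rceil$-bit encoder, every self-consistent policy is optimal* (proof in Appendix B.6).

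With $\kappa=1$, a horizon of $O(\sqrt d)$ defeats every encoder that keeps 99% of the $d$ bits. A horizon of $O(d^{7/2})$ defeats every encoder that keeps all but two. Part (a) covers all pairs of an encoder and a policy, so adapting the encoder to the policy cannot create a better fixed point.

### 4.4 Randomized Encoders

A *randomized encoder* may use fresh randomness that the actors do not observe. Any of this randomness that is passed to the critic counts as part of the code. The critic and its bias are defined as before.

**Theorem 5.** *For every Dec-POMDP, joint policy and $n\ge1$, some randomized encoder with at most $n(4n)^{|\mathbf A|}$ codes has bias at most $\sqrt{8/n}$. Hence $O(|\mathbf A|\log(1/\varepsilon))$ bits suffice for bias $\varepsilon$* (proof in Appendix B.7).

The encoder selects one of $n$ deterministic encoders uniformly. Each of them encodes the accumulated error of its predecessors. Theorem 1 applies to each one separately, but their errors nearly cancel in the average.

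## 5 Discussion

### 5.1 Advantage of History-Based Critics

Adding the state to a critic never increases its mean squared error in predicting returns. It can nevertheless turn an exact gradient into a biased one. In the wager domain with large $d$, the same short encoding gives only optimal fixed points without the state and only poor ones with it. An encoding that predicts history values perfectly can therefore be inadequate for a history-state critic.

### 5.2 Scope of the Results

The upper bounds are existence results for a fixed joint policy. They count the bits passed to the critic, and do not bound the working memory or the samples needed to compute them. The lower bounds concern tabular actors and cover all deterministic encoders, including recurrent ones. Theorem 4 describes fixed points and makes no claim about whether learning converges. A critic used only as a baseline for Monte Carlo returns introduces no bias and is unaffected.

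## 6 Conclusion

We determined the worst-case trade-off between history compression and gradient bias for critics that see the state. Deterministic encoders need $\Theta(K/\varepsilon^2)$ bits, and an encoding that is slightly too short can cost almost all return. For a fixed number of joint actions, removing the state or randomizing the encoder reduces the requirement to $O(\log(1/\varepsilon))$ bits. The logarithmic gap in Theorem 3, and the rate for smaller state spaces, remain open.

## Appendix A: On Definitions in Previous Works

Lyu et al. (2022) average over histories without conditioning on the action, while Lyu et al. (2023) define state values by a Bellman equation. Both definitions, applied to the pair $(z,s)$, agree with (1) in the problems of Theorems 1 and 3(b). There the first action is independent of the history, and the last value is a function of the state and action. These two lower bounds therefore hold under all three definitions.

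Our upper bounds also transfer to the 2022 definition. Run their proofs with $A$ replaced by a uniform joint action, treating the team as one agent in Theorem 2. Returning to the actual policy multiplies the right side of (2) by at most $|\mathbf A|$.

The two-action lower bounds also hold, with different constants, for the one-step estimate $r+V(z',s')-V(z,s)$, where $V$ is the conditional expected return. In Lemma 1 below, take $L=1$, pay the reward only if $\sigma=+1$, and insert an uninformative step before the state is revealed. The baseline does not affect the expected gradient. Given $x$, the mean of $V(z',s')$ is $0$ for $\sigma=-1$ and $e_1(x)/2$ for $\sigma=+1$, with $Z$ now the code at the inserted step. Both true values are zero.

## Appendix B: Proofs

We write $\operatorname{Ent}$ for entropy in bits and $h_2$ for the binary entropy function. Conditional expectations on null events are set to zero, except in B.6.

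### B.1 Two Lemmas

**Lemma 1.** *Let $X$ and $U$ be finitely valued random variables, with $U$ taking $N_0$ values. Let $y_1,\dots,y_L$ be functions of $(X,U)$ with $|y_\ell|\le1$ and $\mathbb E[y_\ell\mid X]=0$. There are a one-agent problem of horizon two, with $2L$ actions and $(2L+1)N_0$ states, and a softmax policy, such that every encoder satisfies*

$$\operatorname{bias}(\phi)\ge\frac1{4L}\sum_{\ell=1}^L\mathbb E|e_\ell(X)|,\qquad e_\ell(X)=\mathbb E\big[\,\mathbb E[y_\ell\mid Z,U]\mid X\big],\quad Z=\phi(X).$$

*A stateless critic with three codes is unbiased.*

*Proof.* The initial state is $U$ and the first observation is $X$. Actions are pairs $(\sigma,\ell)\in\{\pm1\}\times\{1,\dots,L\}$. The first action earns nothing and leads to the observed state $(U,\sigma,\ell)$. The second action $(\sigma',\ell')$ earns $\sigma\sigma'$. The policy chooses the first action and $\ell'$ uniformly, and chooses $\sigma'$ with mean $y_\ell(X,U)/2$. All action probabilities are positive.

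At the first step the history-state value is $\sigma y_\ell/2$, so the history value is zero. The critic has conditional mean $\sigma e_\ell(x)/2$, which sums to zero over actions. The gradient error in the coordinate $(x,(\sigma,\ell))$ is therefore

$$\frac{\Pr(X=x)}2\cdot\frac1{2L}\cdot\frac{\sigma e_\ell(x)}2 .$$

Summing absolute values gives the bound. For the stateless critic, use one code at the first step and the code $\sigma$ at the second. Every history value is then a function of the code and action. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_d\in\{\pm1\}$ be adapted to a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_d$, with $\sum_j\operatorname{Ent}(\xi_j\mid\mathcal F_{j-1})\ge\alpha d$. Put $\mu_j=\mathbb E[\xi_j\mid\mathcal F_{j-1}]$ and $M=\sum_j(\xi_j-\mu_j)$. Then*

$$\mathbb E|M|=2\,\mathbb E\max(M,0)\ge\alpha^3\sqrt d/4.$$

*Proof.* The increments are orthogonal, so $\mathbb EM^2=\sum_j\mathbb E(1-\mu_j^2)$. The standard bound $h_2(p)\le2\sqrt{p(1-p)}$ and Cauchy–Schwarz give

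$$\alpha d\le\sum_j\mathbb E\sqrt{1-\mu_j^2}\le\sqrt{d\,\mathbb EM^2}.$$

Thus $\mathbb EM^2\ge\alpha^2d$. Each increment lies in a predictable interval of length two. The Azuma–Hoeffding inequality gives $\Pr(|M|\ge t)\le2e^{-t^2/(2d)}$, and integration gives $\mathbb EM^4\le16d^2$. Hölder's inequality states that

$$\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2},\tag{4}$$

which proves the bound. The equality follows from $\mathbb EM=0$. ∎

### B.2 Lower Bound on the Bias (Theorem 1)

Let $L=\lfloor K/2\rfloor$ and $d=\lceil2k/L\rceil\le7k/K$. Let $X$ be a uniform $L\times d$ sign matrix, and write $X_{<j}$ for its first $j-1$ columns. Draw an independent fair sign $c$ and uniform index $j$. Put

$$U=\begin{cases}(c,j,X_{<j}),&c=+1,\\(c,j,X_{\le j}),&c=-1,\end{cases}\qquad y_\ell=cX_{\ell j}.$$

Lemma 1 applies, and

$$e_\ell(X)=-\frac1{2d}\sum_{j=1}^d\big(X_{\ell j}-\mathbb E[X_{\ell j}\mid Z,X_{<j}]\big).$$

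Now let $\ell$ be uniform and independent of $X$. Set $\xi_j=X_{\ell j}$, and let $\mathcal F_j$ be generated by $(\ell,Z,X_{\le j})$. By subadditivity and the chain rule,

$$\sum_j\operatorname{Ent}(\xi_j\mid\mathcal F_{j-1})\ge\frac{\operatorname{Ent}(X\mid Z)}L\ge d-\frac kL\ge\frac d2.$$

Lemma 2 gives $\mathbb E|e_\ell(X)|\ge1/(64\sqrt d)$. Hence $\operatorname{bias}(\phi)\ge1/(256\sqrt d)\ge\sqrt{K/k}/700$. ∎

### B.3 Upper Bound on the Bias (Theorem 2)

Start from a constant code $Z_0$. Given $Z_r$, put $V_r=\mathbb E[Y\mid Z_r,S,A]$ and

$$\delta_r=\max_i\mathbb E\big|\mathbb E[Y-V_r\mid H_i,A_i]\big|.$$

For a maximizing agent $i$, let $f(H_i,A_i)\in\{\pm1\}$ be the sign of the inner expectation. Form $Z_{r+1}$ by appending $f(H_i,a_i)$ for every action $a_i$, which takes at most $K$ bits. Then $f(H_i,A_i)$ is a function of $(Z_{r+1},A)$, so

$$\delta_r=\mathbb E[f\,(Y-V_r)]=\mathbb E[f\,(V_{r+1}-V_r)]\le\|V_{r+1}-V_r\|_2.$$

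The $V_r$ form a martingale bounded by one, so $\sum_r\|V_{r+1}-V_r\|_2^2\le1$. Some $r\le\lfloor k/K\rfloor$ therefore has $\delta_r^2\le1/(\lfloor k/K\rfloor+1)\le K/k$. The code $Z_r$ has at most $k$ bits, and (2) completes the proof. ∎

### B.4 Upper Bound with Few States (Theorem 3(a))

Start again from a constant code, with $V_r$ as above, and put $\beta_r=\mathbb E[Y-V_r\mid H,A]$. Let $q_r$ be $\beta_r$ rounded to the nearest multiple of $2/k$. Form $Z_{r+1}$ by appending $q_r(H,a)$ for every joint action $a$. The first

$$R=\Big\lfloor \frac{k}{|\mathbf A|\lceil\log_2(2k+1)\rceil}\Big\rfloor$$

refinements fit in $k$ bits. If $R=0$, the claim follows from $\operatorname{bias}(\phi)\le2$.

Fix $r\ge1$. Let $f=\operatorname{sign}q_r$, with $\operatorname{sign}0=0$, and let $\bar f=\mathbb E[f\mid Z_r,A]$. We use four facts:

- $|\beta_r|\le f\beta_r+1/k$.
- $\mathbb E[\beta_r\mid Z_r,A]=0$.
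- $\beta_r=\beta_{r-1}-\mathbb E[V_r-V_{r-1}\mid H,A]$.
- $q_{r-1}$ is a function of $(Z_r,A)$.

Together they give

$$\mathbb E|\beta_r|\le\frac1k+\mathbb E[(f-\bar f)(\beta_{r-1}-q_{r-1})]-\mathbb E[(f-\bar f)(V_r-V_{r-1})].$$

The middle term is at most $1/k$, since $\mathbb E|f-\bar f|\le1$. In the last term, $V_r-V_{r-1}$ is a function of $(Z_r,S,A)$, and $f$ is a function of $(Z_{r+1},A)$. Pinsker's inequality, with mutual information in nats, gives

$$\big\|\mathbb E[f\mid Z_r,S,A]-\bar f\big\|_2^2\le2I(S;Z_{r+1}\mid Z_r,A).$$

It follows that

$$\mathbb E|\beta_r|\le\frac2k+\|V_r-V_{r-1}\|_2\sqrt{2I(S;Z_{r+1}\mid Z_r,A)}.$$

The squared norms sum to at most $1$, and the information terms sum to at most $\ln N$. By Cauchy–Schwarz, some $r\in\{1,\dots,R\}$ has $\mathbb E|\beta_r|\le2/k+\sqrt{2\ln N}/R$. Now apply (2). ∎

### B.5 Lower Bound with Few States (Theorem 3(b))

Put $d=2k+1$, $m=\lfloor\frac14\log_2N\rfloor$ and $\Lambda=m/(2\log_2(ed))$. For large $k$ we have $m\ge4$, $\Lambda\ge1$ and $k+m\le d-1$.

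**Step 1: Angles.** Assign an angle $\theta_v$ to every binary string $v$ of length less than $d$. For its two extensions, define

$$f_{v0}(\theta)=1+\tfrac12\cos\theta_v,\qquad f_{v1}(\theta)=1+\tfrac12\sin\theta_v.$$

Write $\partial=\sum_v\partial/\partial\theta_v$, and let $d\theta$ be the uniform probability measure on all the angles. For a distribution $\nu$ on nonempty strings of length at most $d$, put $f_\nu=\sum_w\nu(w)f_w\in[\frac12,\frac32]$.

We claim that there is a probability measure $\lambda$ on at most $16d^5$ points, under which every $\cos\theta_v$ and $\sin\theta_v$ has mean zero, such that

$$\Big|\int f_w\frac{\partial f_\nu}{f_\nu}\,d\lambda-\int f_w\frac{\partial f_\nu}{f_\nu}\,d\theta\Big|\le\frac4{d^2}\quad\text{for all }w,\nu.\tag{5}$$

Draw $4(d+1)d^4$ independent uniform points. Let $\lambda$ be uniform on these points and their antipodes, obtained by rotating every angle half a turn. The antipodes ensure the zero means.

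Expand $1/f_\nu=\sum_{r\ge0}(1-f_\nu)^r$. The $r$th term of the integrand is an average of products

$$f_w\,\partial f_{w_0}\prod_{i=1}^r(1-f_{w_i}).$$

There are at most $2^{(d+1)(r+2)}$ such products, each bounded in absolute value by $2^{-r}$. By Hoeffding's inequality, the two integrals of a given product differ by more than $2^{-r}\sqrt{r+2}/d^2$ with probability at most $2e^{-2(d+1)(r+2)}$. Over all products and all $r$, these probabilities sum to less than one. Since $\sum_r2^{-r}\sqrt{r+2}<4$, some choice of points satisfies (5).

**Step 2: The problem.** Let $\mathbb F$ be a field of characteristic two with $d2^m\le|\mathbb F|<2d2^m$. For uniform $\zeta\in\mathbb F$, define the hash $g_\zeta(v)=\sum_iv_i\zeta^i$. Two distinct strings of the same length less than $d$ collide with probability at most $d/|\mathbb F|\le2^{-m}$.

Draw $X\in\{0,1\}^d$, $j\in\{1,\dots,d\}$ and $\zeta$ independently and uniformly. Then draw $\theta$ with density $f_{X_{\le j}}$ relative to $\lambda$. Set

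$$U=(j,\zeta,g_\zeta(X_{<j}),\theta),\qquad y_1=\frac{\partial f_{X_{\le j}}(\theta)}{f_{X_{\le j}}(\theta)}.$$

We have $|y_1|\le1$, and the zero means give $\mathbb E[y_1\mid X]=0$. Lemma 1 with $L=1$ yields a problem with at most $192d^84^m$ states. This is at most $N$ for large $k$, because $4^m\le\sqrt N$ and $k^{10}\le\sqrt N$.

Fix an encoder. Let $\nu$ be the conditional law of $X_{\le j}$ given $(Z,j,\zeta,g_\zeta(X_{<j}))$. Bayes' rule gives $\mathbb E[y_1\mid Z,U]=\partial f_\nu/f_\nu$. By (5) and integration by parts,

$$\Big|e_1(X)+\mathbb E_{j,\zeta}\int(\partial f_{X_{\le j}})\ln f_\nu\,d\theta\Big|\le\frac4{d^2}.\tag{6}$$

**Step 3: The martingale.** Fix $j$ and write $v=X_{<j}$. Let

$$q_j=\Pr(X_j=1\mid Z,X_{<j}),\qquad p=\nu(v0)+\nu(v1).$$

The hash depends on $X$ only through $v$, so $\nu(v1)=pq_j$. Write $(1-q_j,q_j)=r(\cos\psi,\sin\psi)$ and $t=\theta_v-\psi$. With the other angles fixed, $f_\nu=C+\frac{pr}2\cos t$ for some $C$. This is even in $t$. Writing $\langle\cdot\rangle$ for the average over $t$, we have

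$$\langle\sin t\,\ln f_\nu\rangle=0,\qquad\langle\cos t\,\ln f_\nu\rangle=\frac{pr}2\Big\langle\frac{\sin^2t}{f_\nu}\Big\rangle,$$

where the second identity is integration by parts. Now $\partial f_{v0}=-\frac12\sin(t+\psi)$ and $\partial f_{v1}=\frac12\cos(t+\psi)$. Hence, for either $b\in\{0,1\}$,

$$\big\langle(\partial f_{vb})\ln f_\nu\big\rangle=(b-q_j)\,\frac p4\Big\langle\frac{\sin^2t}{f_\nu}\Big\rangle.$$

The coefficient of $b-q_j$ lies in $[p/12,p/4]$ and does not depend on $b$. Let $\gamma_j$ be its average over $\zeta$ and the other angles. This is a function of $(Z,X_{<j})$, so

$$M_j=\sum_{i\le j}\gamma_i(X_i-q_i)$$

is a martingale for the filtration $\mathcal F_j$ generated by $(Z,X_{\le j})$. Equation (6) becomes $|e_1(X)+M_d/d|\le4/d^2$.

Let $P_j$ be the conditional probability, given $Z$, of the realized prefix $X_{\le j}$. Then $p=P_{j-1}/(P_{j-1}+P')$, where $P'$ is the conditional mass of the other prefixes with the same hash. Since $\mathbb E_\zeta P'\le2^{-m}$, Jensen's inequality shows that

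$$P_{j-1}\ge2^{-m}\implies\mathbb E_\zeta\,p\ge\tfrac12\implies\gamma_j\ge\tfrac1{24}.\tag{7}$$

**Step 4: Its size.** Put $D_j=-\log_2P_j$ and $B_j=\sum_{i\le j}q_i(1-q_i)$. Let $\tau$ be the first $j$ with $D_j>m$ or $B_j\ge\Lambda$, and let $\tau=d$ if there is none. Then $B_\tau\le2\Lambda$, and (7) applies to every $j\le\tau$.

Each code has at most $2^m$ strings of conditional probability at least $2^{-m}$. Therefore $\Pr(D_d\le m)\le2^{k+m-d}\le\frac12$. On the complementary event one of the stopping conditions is met, so

$$\frac{\mathbb ED_\tau}m+\frac{\mathbb EB_\tau}\Lambda\ge\frac12.\tag{8}$$

For $q\le\frac12$ we have $h_2(q)\le q\log_2(e/q)\le q\log_2(ed)+1/d$, using $u\log_2(1/u)\le1$ with $u=qd$. By symmetry, $h_2(q)\le2q(1-q)\log_2(ed)+1/d$ for all $q$. Thus

$$\mathbb ED_\tau=\mathbb E\sum_{j\le\tau}h_2(q_j)\le\frac m\Lambda\,\mathbb EB_\tau+1.$$

With (8) and $m\ge4$, this gives $\mathbb EB_\tau\ge\Lambda/8$. By (7), $\mathbb EM_\tau^2\ge\Lambda/(8\cdot24^2)$.

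The martingale Rosenthal inequality (Burkholder 1973) states that martingale differences $\Delta_j$ satisfy

$$\mathbb E\Big(\sum_j\Delta_j\Big)^4\le C_0\Big[\mathbb E\Big(\sum_j\mathbb E[\Delta_j^2\mid\mathcal F_{j-1}]\Big)^2+\sum_j\mathbb E\Delta_j^4\Big]$$

for an absolute constant $C_0$. Our stopped increments are bounded by one, and their conditional variances sum to at most $2\Lambda$. Hence $\mathbb EM_\tau^4=O(\Lambda^2)$.

Optional stopping and (4) now give $\mathbb E|M_d|\ge\mathbb E|M_\tau|=\Omega(\sqrt\Lambda)$. By Lemma 1,

$$\operatorname{bias}(\phi)\ge\frac{\mathbb E|M_d|}{4d}-\frac1{d^2}=\Omega\Big(\frac1k\sqrt{\frac{\log N}{\log k}}\Big).\qquad∎$$

### B.6 Return in the Wager Domain (Theorem 4)

**Existence.** Restrict every action probability to be at least a small $\eta>0$. On this compact convex set of policies, all feasible triples are reached, and (3) is continuous in the policy. Kakutani's theorem gives a policy that assigns probability $\eta$ to every action that does not maximize (3). Let $\eta\to0$ along a subsequence on which the policies and the critic's averaging weights converge. The limiting weights agree with (1) wherever it is defined, and any action that is strictly worse in the limit has probability zero. The limit is therefore self-consistent. The same argument applies to the stateless critic.

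**Part (a), reports.** We show by backward induction that a self-consistent policy always reports $x_j$. Suppose that it does so after round $t$. Each later round that is played then has expected reward $1/T$. Every continuation value after round $t$, and every average of such values, thus lies in $[0,1)$.

At the report step of round $t$, the immediate reward is a function of the state and action, and $c$ is uniform given the history. Expression (3) is therefore at least $1/T$ for the true report. For the false report, it is less than $1/T-\frac12+\frac12=1/T$. The report in round $t$ must be true.

**Part (a), quitting.** We show by backward induction that each round, if reached with positive probability, is played with conditional probability less than $\frac12$. Suppose that this holds after round $t$ but fails at $t$. Let $\mathbb E'$ denote expectation conditional on playing round $t$, and let $H,S,Z,X$ refer to that round's decision step.

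Under this conditioning, $(c,j)$ is still uniform and independent of $H$. Every value of $X$ has probability at most $2\cdot2^{-d}$, so $\operatorname{Ent}(X\mid Z)\ge d-1-k=\alpha d$. Lemma 2 applies to

$$M=\sum_j\big(X_j-\mathbb E'[X_j\mid Z,X_{<j}]\big).$$

Since reports are true, $Q^\pi(H,S,\text{play})=\kappa cX_j+F(H,S)$. Here $F\ge0$ is $1/T$ times the expected number of rounds played from $t$ onward. By the induction hypothesis,

$$\mathbb E'F\le\frac1T\Big(1+\frac12+\frac14+\cdots\Big)=\frac2T.$$

Put $\tilde F=\mathbb E'[\,\mathbb E'[F\mid Z,S]\mid H]$, which is nonnegative and has the same mean as $F$. At every history where the policy plays, (3) equals $\tilde F-\kappa M/(2d)$ for playing and zero for quitting. Self-consistency requires $\kappa\max(M,0)/(2d)\le\tilde F$ there. Taking expectations and applying Lemma 2,

$$\frac{\kappa\alpha^3}{16\sqrt d}\le\frac2T,$$

which contradicts the assumption on $\kappa T$. The expected number of rounds played is therefore less than one, and the expected return is less than $1/T$.

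**Parts (b) and (c).** For (b), encode the current string $x$. For (c), encode the round together with either "decision step" or the requested bit $x_j$, and use one more code for an ended game.

Argue backward over time steps. If the policy is optimal at all later steps, then $Q^\pi(h,s,a)$ is a function of $(z,s,a)$ in case (b), and $Q^\pi(h,a)$ is a function of $(z,a)$ in case (c). In both cases the policy maximizes the true value $Q^\pi(h,a)$, so it is optimal at the current step as well. ∎

### B.7 Randomized Encoders (Theorem 5)

We construct deterministic encoders $\phi_1,\dots,\phi_n$ in order. Put

$$\beta_r=\mathbb E[Y-Q_{\phi_r}\mid H,A],\qquad G_r=\beta_1+\dots+\beta_r,\qquad G_0=0.$$

Note that $|\beta_r|\le2$ and $\|\beta_r\|_2\le\|Y\|_2\le1$. Let $\hat G_r$ be $G_r$ rounded to the nearest integer, and define $\phi_{r+1}(h)=(\hat G_r(h,a))_a$. For $r<n$, this encoder has at most $(4n)^{|\mathbf A|}$ codes.

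Since $\hat G_r$ is a function of $(\phi_{r+1}(H),A)$, it is orthogonal to $\beta_{r+1}$. Hence

$$\mathbb E[G_r\beta_{r+1}]=\mathbb E[(G_r-\hat G_r)\beta_{r+1}]\le\tfrac12.$$

It follows that $\|G_{r+1}\|_2^2\le\|G_r\|_2^2+2$, and so $\|G_n/n\|_2\le\sqrt{2/n}$.

Finally, let $Z=(r,\phi_r(H))$, with $r$ uniform on $\{1,\dots,n\}$ and independent of the episode. For this code, $\mathbb E[Y-Q_\phi\mid H,A]=G_n/n$. By (2), the bias is at most $\sqrt{8/n}$. ∎
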